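# Multilayer perceptrons: Approximation order and sufficient number of hidden units

Claude

*Autonomous unpublished manuscript*

Abstract—**Trenn derived a lower bound, by counting parameters, on the number of hidden units that a multilayer perceptron with $n_0$ inputs needs to match every Taylor polynomial of degree $N$. He asked whether this number is also sufficient. This paper answers the question up to an additive constant for the logistic activation function, for every $n_0$ and all sufficiently large $N$. The lower bound grows like $N^{n_0/2}$, and at most $n_0+4$ further units suffice to match every Taylor polynomial. For an open set of Taylor polynomials one further unit suffices, and for a set of orders $N$ of density one the lower bound is exact. The networks have two hidden layers, divided as Trenn proposed. The proofs rest on a new theorem about polynomial interpolation at pairwise sums of vectors, which is proved in characteristic five.**

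Index Terms—**multilayer perceptron, approximation order, sufficient number of hidden units, multivariate interpolation**

## I. Introduction

A multilayer perceptron (MLP) approximates a function with order $N$ if both have the same Taylor polynomial of degree $N$ at a given point. With $n_0$ inputs this prescribes

$$M=\binom{N+n_0}{n_0}$$

coefficients. Trenn [1] compared $M$ with the largest number of parameters that a given number of hidden units can carry. Apart from small cases, he found that an MLP of any depth needs at least

$$n_{\rm nec}=\left\lceil 2\sqrt{M+2(n_0+1)}\,\right\rceil-n_0-3 \tag{1}$$

hidden units, and that two hidden layers maximize the number of parameters. He left open the following question.

*Under which conditions is the necessary number of hidden units also sufficient?*

There are two possible obstacles. The parameters might not act independently on the Taylor coefficients. Even if they do, the resulting nonlinear equations might have no real solution for some targets. This paper shows that, for fixed $n_0$ and large $N$, the first obstacle costs at most one unit and usually none (Theorem 9). Both together cost at most $n_0+4$ units (Theorem 10).

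The classical constructions of polynomials by networks use on the order of $M$ units [2]–[4]. A square-root saving is known for the number of multiplications in arithmetic circuits. It is due to Paterson and Stockmeyer [5] in one variable, and Lovett [6] proved the bound $\sqrt M(Nn_0)^{O(1)}$ in several variables. For fitting $M$ data points with two hidden layers, Huang [7] used $2\sqrt{3M}$ units and Madden [8] used $2\sqrt{2M}+O(1)$ units. Full rank of the parameter derivatives of tanh networks is studied in [9]. Such results on point evaluations do not settle Trenn's question, since linearly independent functions of several variables can have dependent Taylor polynomials at every point. The question is closer to the Alexander–Hirschowitz theorem [10] and to the dimension problem for polynomial networks [11]. I know of no earlier result that determines the size required for a given approximation order up to an additive constant.

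Several known ideas enter the proofs. The usual way to pass from an open set of targets to all targets is to subtract two representations [8], [12], which doubles a layer. One can instead look for a representation of zero at which the differential is surjective, as Buczyński and Michałek [13] do for tensor rank. Interpolation one hyperplane at a time is the method of Horace [10], [14], and positive characteristic has been applied to related dimension problems in [15]. The new ingredients here are a representation of zero in which the second layer repeats the first, and an interpolation argument that loses only $o(\sqrt M)$ out of $M$ conditions.

The paper is organized as follows. Section II fixes the network model, and Section III defines two notions of sufficiency. Section IV reduces both to an interpolation problem, solves that problem and states the main results. All proofs are in the Appendix.

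The following notation is used. The set $\mathbb N$ contains $0$, and $K=[-1,1]^{n_0}$. The space of real polynomials of degree at most $N$ in $n_0$ variables is $\mathcal P_N$, and $\Delta_N\subset\mathbb N^{n_0}$ is the set of exponents of its monomials. The Taylor polynomial of $f$ at zero is $\mathcal T_N\{f\}$. The field with $L$ elements is $\mathbb F_L$. Unit vectors are written $\mathbf e_a$, and $\mathbf 1$ is a vector of ones.

## II. The network model

The model is that of [1], with the standard activation function

$$\sigma(t)=1/(1+e^{-t}),\qquad \sigma'=\sigma(1-\sigma).$$

*Definition 1 (MLP function):* An MLP of size $(n_1,\dots,n_h)$ has $h$ hidden layers and $n=n_1+\dots+n_h$ hidden units. Each hidden unit applies $\sigma$ to an affine function of the outputs of the preceding layer, where layer zero is the input $\mathbf x\in\mathbb R^{n_0}$. The MLP function $f_{\rm MLP}$ is a linear combination of the outputs of the last hidden layer. The vector of all weights and biases is $\mathbf P$.

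There are no connections that skip a layer, and the output has no bias. The distribution of $n$ units proposed in [1] is

$$n_1=\left\lceil\frac{n+n_0-1}{2}\right\rceil,\qquad n_2=n-n_1. \tag{2}$$

## III. Approximation order and sufficiency

*Definition 2 (Sufficient size):* The *Taylor map* of a given size is $\mathbf P\mapsto\mathcal T_N\{f_{\rm MLP}\}\in\mathcal P_N$. The size is *sufficient* if this map is surjective, and *locally sufficient* if its image contains a nonempty open set. The least numbers of hidden units in a sufficient and in a locally sufficient size, over all depths, are $n_{\rm all}$ and $n_{\rm loc}$.

Thus a size is sufficient exactly if it achieves approximation order $N$ for every $f\in\mathcal C^N(K\to\mathbb R)$. With fewer than $M$ parameters the image of the Taylor map has measure zero. The parameter count of [1, Prop. 11, Thm. 13] therefore applies to both notions.

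*Proposition 3 (Necessary number, [1]):* If $M>(n_0+2)(n_0+1+2\sqrt{n_0})$, then

$$n_{\rm nec}\le n_{\rm loc}\le n_{\rm all}.$$

Counting parameters cannot give the right answer for all orders. For $N=2$ it asks for $\lceil (n_0+1)/2\rceil$ units, whereas a nonsingular Hessian requires $n_0$ units in the first layer. From now on $n_0$ is fixed and $N$ is large.

## IV. Number of sufficient hidden units

Suppose that both hidden layers contain the same $m$ functions $\sigma_i=\sigma(\mathbf p_i\cdot\mathbf x+\beta_i)$. A few almost linear units carry $\mathbf x$ to the second layer and carry $-\sum_i\sigma_i$ from the first layer to the output. The output is then zero. The derivatives with respect to the weights between the layers are the $m^2$ products $\sigma_i\sigma_j(1-\sigma_j)$. For very negative biases, suitable combinations of them approach exponentials with exponent vectors $\mathbf p_i+\mathbf p_j$ and $2\mathbf p_i+\mathbf p_j$. Whether their Taylor polynomials span $\mathcal P_N$ is an interpolation problem, which the next two definitions describe.

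*Definition 4 (Pattern):* A *site* is a linear form with integer coefficients, marked as *simple* or *double*. Its weight is $1$ or $n_0+1$, respectively. A *pattern* $\mathcal E$ is a finite set of sites, and $w(\mathcal E)$ is their total weight. A *placement* $\mathbf p$ over a field $\mathbb F$ assigns a vector in $\mathbb F^{n_0}$ to each variable, and hence a point $\ell(\mathbf p)$ to each site $\ell$.

Let $\Omega\subset\mathbb N^{n_0}$ be a finite *lower set*, that is, a set closed under decreasing coordinates. The pattern *determines* $\Omega$ over $\mathbb F$ if, for some placement, zero is the only polynomial with exponents in $\Omega$ that vanishes at all sites and has vanishing gradient at the double sites.

*Definition 5 (Pattern of pairwise sums):* A *lateral list* $\mathcal L$ is a finite set of sites $av+\ell'(z_0,z_1,\dots)$ that are pairwise incongruent modulo $5$ and have $a\not\equiv0\pmod 5$. The pattern $\mathcal E_m(\mathcal L)$ consists of

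- the simple *sum sites* $v_i+v_j$, for $1\le i<j\le m$,
- the simple *skew sites* $2v_i+v_j$, for $1\le i<j\le m$,
- the *lateral sites*, obtained from $\mathcal L$ by setting $v=v_i$ for $1\le i\le m$.

Its weight is $m\,(m-1+w(\mathcal L))$.

Two lists are needed. For $e\in\mathbb N$, with double sites underlined, put

$$\mathcal L_e=\{\underline v,\ 2v,\ 3v,\ v+z_1,\dots,v+z_e\},\qquad \mathcal L'_e=\mathcal L_e\cup\{\underline{v+z_0},\ 2v+z_0\}.$$

Their weights are $n_0+3+e$ and $2n_0+5+e$.

*Proposition 6 (Reduction to interpolation):*

1) If $\mathcal E_m(\mathcal L_e)$ determines $\Delta_N$ over $\mathbb R$, then the size $(m+n_0+e,\ m+2)$ is sufficient. Moreover, for every $Q\in\mathcal P_N$ and $\delta>0$, some MLP of this size satisfies $\mathcal T_N\{f_{\rm MLP}\}=Q$ and $\sup_K|f_{\rm MLP}-Q|<\delta$.

2) If $\mathcal E_m(\mathcal L'_e)$ determines $\Delta_N$ over $\mathbb R$, then the Taylor map of the size $(m+n_0+e,\ m+1)$ has a surjective differential at almost every $\mathbf P$. In particular, this size is locally sufficient.

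The roughly $m^2$ points of the pattern depend on only $O(m)$ free coordinates, so interpolation theorems for general points do not apply. The following lemma divides the problem according to the residue of one exponent. Unlike parallel slices of a simplex, the resulting parts have almost equal sizes. Each part can then be treated separately.

*Lemma 7 (Splitting):* Let $\mathbb F$ be an algebraic closure of $\mathbb F_5$, let $L>1$ be a power of $5$, and enumerate $\mathbb F_L=\{a_0,\dots,a_{L-1}\}$. Let $h$ assign an element of $\mathbb F_L$ to each variable of a pattern $\mathcal E$. For a lower set $\Omega$ and $a=a_r$, put

$$\mathcal E_a=\{\ell\in\mathcal E:\ell(h)=a\},\qquad \Omega_a=\{\alpha\in\mathbb N^{n_0}:(r+L\alpha_1,\alpha_2,\dots,\alpha_{n_0})\in\Omega\}.$$

If each $\mathcal E_a$ determines $\Omega_a$ over $\mathbb F$, then $\mathcal E$ determines $\Omega$ over $\mathbb F$. The same holds with any other coordinate in place of the first.

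Repeated splitting, with the weights of the parts adjusted at each stage, gives the interpolation theorem.

*Theorem 8 (Interpolation at pairwise sums):* Fix $n_0\ge1$, a lateral list $\mathcal L$ and $\varepsilon>0$. For all sufficiently large $N$, the pattern $\mathcal E_m(\mathcal L)$ determines $\Delta_N$ over $\mathbb R$ whenever

$$w(\mathcal E_m(\mathcal L))\ge M+\varepsilon m .$$

A weight of at least $M$ is clearly necessary. One more hidden unit adds about $m$ to the weight, so the loss in Theorem 8 is an arbitrarily small fraction of one unit. This leads to the two main results.

*Theorem 9 (Main result on local sufficiency):* Fix $n_0\ge1$. For all sufficiently large $N$,

$$\boxed{n_{\rm nec}\le n_{\rm loc}\le n_{\rm nec}+1,}$$

and $n_{\rm loc}=n_{\rm nec}$ for a set of orders $N$ of natural density one. In both statements the upper bound is attained with the distribution (2), and the Taylor map then has a surjective differential at almost every $\mathbf P$.

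*Theorem 10 (Main result):* Fix $n_0\ge1$. For all sufficiently large $N$, the MLP with

$$\boxed{n=\left\lceil 2\sqrt{\binom{N+n_0}{n_0}}\,\right\rceil+1}$$

hidden units, distributed to two layers by (2), achieves approximation order $N$ for every $f\in\mathcal C^N(K\to\mathbb R)$. Consequently

$$\boxed{n_{\rm nec}\le n_{\rm all}\le n_{\rm nec}+n_0+4.}$$

For any $\delta>0$ the parameters can be chosen so that also $\sup_K|f_{\rm MLP}-\mathcal T_N\{f\}|<\delta$.

*Remark 11 (Number of hidden layers):* Proposition 3 holds for every depth. Hence, for large $N$, more than two hidden layers can save at most $n_0+4$ units. Two layers are thus nearly optimal for the approximation task itself, and not only for the number of parameters.

*Remark 12 (Order and accuracy):* If the Taylor series of $f$ converges to $f$ uniformly on $K$, Theorem 10 gives networks of approximation order $N$ and nearly minimal size that converge uniformly to $f$. The logistic function is not covered by the corresponding criterion in [1, Prop. 7]. Applying the theorem to a best approximating polynomial shows also that, for every continuous $f$, the infimum of the uniform error over networks of this size is at most the distance from $f$ to $\mathcal P_N$.

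## V. Conclusions

For the logistic activation function and high approximation orders, counting parameters predicts the required size of an MLP almost exactly. Formula (1) is within one unit of the least locally sufficient number, and equals it for almost all orders. It is within $n_0+4$ units of the least number that is sufficient for all functions.

It remains open whether any of these $n_0+4$ units are needed. The order from which the theorems hold depends on $n_0$ and has not been made explicit, so they do not certify the small cases tabulated in [1]. The construction also gives no bound on the weights and no training method.

## Appendix

### Proof of Proposition 6

Every linear functional on $\mathcal P_N$ has the form $Q\mapsto(F(\partial)Q)(0)$ with $\deg F\le N$. Its values on $\mathcal T_N\{e^{\mathbf y\cdot\mathbf x}\}$ and $\mathcal T_N\{x_ke^{\mathbf y\cdot\mathbf x}\}$ are $F(\mathbf y)$ and $\partial_kF(\mathbf y)$. In either part of the proposition, the hypothesis therefore gives a real placement $v_i\mapsto\mathbf p_i$, $z_l\mapsto\mathbf q_l$ for which the Taylor polynomials of

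$$e^{\ell(\mathbf p,\mathbf q)\cdot\mathbf x}\ \ (\ell\text{ any site}),\qquad x_ke^{\ell(\mathbf p,\mathbf q)\cdot\mathbf x}\ \ (\ell\text{ double},\ 1\le k\le n_0) \tag{3}$$

span $\mathcal P_N$. For $\tau>0$ put

$$t_i=\mathbf p_i\cdot\mathbf x-i\tau,\qquad \sigma_i=\sigma(t_i),\qquad \zeta_l=\sigma(\mathbf q_l\cdot\mathbf x-\tau).$$

As $\tau\to\infty$, we have $e^{i\tau}\sigma_i\to e^{\mathbf p_i\cdot\mathbf x}$, $e^\tau\zeta_l\to e^{\mathbf q_l\cdot\mathbf x}$, and $\sigma_j/\sigma_i\to0$ for $i<j$. These limits hold on $K$ together with all derivatives. After multiplication by suitable powers of $e^\tau$, the functions in Table I therefore converge to the functions (3).

| Functions | Sites |
|---|---|
| $\sigma_i\sigma_j(1-\sigma_j)$, $i<j$ | $v_i+v_j$ |
| $\sigma_i\sigma_j(\sigma_i-\sigma_j)$, $i<j$ | $2v_i+v_j$ |
| $\sigma_i$ and $x_k\sigma_i(1-\sigma_i)$ | $v_i$, double |
| $\sigma_i^2$ and $\sigma_i^3$ | $2v_i$ and $3v_i$ |
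| $\zeta_l\sigma_i(1-\sigma_i)$, $1\le l\le e$ | $v_i+z_l$ |
| $\zeta_0(1-\zeta_0)\sigma_i$ and $x_k\zeta_0(1-\zeta_0)\sigma_i(1-\sigma_i)$ | $v_i+z_0$, double |
| $\zeta_0(1-\zeta_0)\sigma_i^2$ | $2v_i+z_0$ |

TABLE I. Functions and their limiting sites. The last two rows are used only in part 2.

Fix $\tau$ so large that the Taylor polynomials of the functions in the relevant rows span $\mathcal P_N$.

To obtain almost linear units, define $\iota_\mu(t)=(4\sigma(\mu t)-2)/\mu$ for $\mu\ne0$, and $\iota_0(t)=t$. This function is smooth in $(\mu,t)$. Put

$$\mathbf a_\mu=\big(1,\iota_\mu(x_1),\dots,\iota_\mu(x_{n_0}),\sigma_1,\dots,\sigma_m,\zeta_1,\dots,\zeta_e\big).$$

For $\mu\ne0$, every linear combination $\mathbf u\cdot\mathbf a_\mu$ is an affine function of the outputs of a first layer with $n_0+m+e$ units.

*Part 1.* Consider

$$g=\sum_{j=1}^m c_j\,\sigma(\mathbf u_j\cdot\mathbf a_\mu)+\iota_\mu(\mathbf u_0\cdot\mathbf a_\mu), \tag{4}$$

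with parameters $c_j$ and $\mathbf u_j$. For $\mu\ne0$ this is an MLP function with $m+2$ units in the second layer, one of which supplies the constant in $\iota_\mu$.

At $\mu=0$ choose the base point given by $c_j=1$ and $\mathbf u_j\cdot\mathbf a_0=t_j$ for $j\ge1$, and $\mathbf u_0\cdot\mathbf a_0=-\sum_j\sigma_j$. Then $g=0$. The partial derivatives with respect to $c_j$ and $\mathbf u_j$, $j\ge1$, are $\sigma_j$ and the entries of $\sigma_j(1-\sigma_j)\mathbf a_0$. Their span contains the first five rows of Table I. For the second row, use

$$\sigma_i\sigma_j(1-\sigma_j)-\sigma_j\sigma_i(1-\sigma_i)=\sigma_i\sigma_j(\sigma_i-\sigma_j).$$

For the fourth row, use $\sigma_i$, $\sigma_i-\sigma_i^2$ and $\sigma_i^2-\sigma_i^3$.

Thus $\mathcal T_N\{g\}$ vanishes at the base point and has a surjective differential there. By the implicit function theorem, it has a zero with surjective differential also for some $\mu\neq0$. Fix this $\mu$. Then there is a compact set of parameters on which $\mathcal T_N\{g\}$ takes all values in a neighbourhood of zero.

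Given $Q\in\mathcal P_N$, choose $\kappa>0$ so small that $\kappa\rho^NQ(\mathbf x/\rho)$ lies in this neighbourhood for all $0<\rho\le1$. Let $g_\rho$ have this Taylor polynomial and parameters in the compact set. Then

$$f_{\rm MLP}(\mathbf x)=\kappa^{-1}\rho^{-N}g_\rho(\rho\mathbf x)$$

is an MLP function of the same size with Taylor polynomial $Q$. The derivatives of $g_\rho$ of order $N+1$ are bounded on $K$ uniformly in $\rho$. Hence $\sup_K|f_{\rm MLP}-Q|=O(\rho)$, which proves part 1.

*Part 2.* Replace the last term of (4) by $\sigma(\mathbf u_0\cdot\mathbf a_\mu)$, so that the second layer has $m+1$ units. Treat the weights and biases of the first-layer units $\sigma_i$ as further parameters. At $\mu=0$ keep the base values of $c_j$ and $\mathbf u_j$ for $j\ge1$, and take

$$\mathbf u_0\cdot\mathbf a_0=y_\gamma:=\mathbf q_0\cdot\mathbf x-\tau+\gamma\sum_i\sigma_i,\qquad\gamma\ne0 .$$

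The first five rows of Table I arise as before. Differentiation with respect to $\mathbf u_0$ gives $\sigma'(y_\gamma)\sigma_i$. Differentiation with respect to the bias and weights of the first-layer unit $\sigma_i$ gives $\gamma\sigma'(y_\gamma)\sigma_i(1-\sigma_i)$, multiplied by $1$ or by $x_k$. So the span of the derivatives contains the last two rows with $\sigma'(y_\gamma)$ in place of $\zeta_0(1-\zeta_0)$.

Since $\sigma'(y_\gamma)\to\zeta_0(1-\zeta_0)$ as $\gamma\to0$, the differential is surjective for some $\gamma\ne0$. It remains so for small $\mu\ne0$. Hence some $M\times M$ minor of the differential of the Taylor map is not identically zero. This minor is real analytic in $\mathbf P$, so it is nonzero almost everywhere. $\boxed{\text{qed}}$

### Proof of Lemma 7

The placements for which $\mathcal E_a$ determines $\Omega_a$ form a nonempty Zariski open set. Since $\mathbb F$ is infinite, one placement $\mathbf p$ serves for all $a$.

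Write $\mathbf y=(y_1,\mathbf y')$ and $g_r(y_1)=\prod_{i<r}(y_1-a_i)$. Because $\Omega$ is a lower set, for each $t\ne0$ the polynomials

$$g_r(y_1)\left(\frac{y_1-y_1^L}{t}\right)^{\alpha_1}(\mathbf y')^{\alpha'},\qquad 0\le r<L,\quad(\alpha_1,\alpha')\in\Omega_{a_r}, \tag{5}$$

form a basis of the polynomials with exponents in $\Omega$.

If $\mathbf p$ places a variable $v$ at $(p_1,\mathbf p')$, move it to $(h(v)+tp_1,\mathbf p')$. A site $\ell\in\mathcal E_a$ with $\ell(\mathbf p)=\boldsymbol\xi$ moves to $(a+t\xi_1,\boldsymbol\xi')$. Since $(a+t\xi_1)^L=a+t^L\xi_1^L$, the value of (5) there is

$$g_r(a+t\xi_1)\,\big(\xi_1-t^{L-1}\xi_1^L\big)^{\alpha_1}(\boldsymbol\xi')^{\alpha'}. \tag{6}$$

For $t\ne0$, the gradient in $\mathbf y$ vanishes exactly when the gradient in $\boldsymbol\xi$ does. Form the matrix of interpolation conditions from (6) and, at double sites, from its derivatives in $\boldsymbol\xi$. The entries are polynomials in $t$.

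At $t=0$, a kernel vector is a tuple of polynomials $F_r$ with exponents in $\Omega_{a_r}$ such that $\sum_rg_r(a)F_r$ satisfies the vanishing conditions of $\mathcal E_a$ for every $a$. We have $g_r(a_i)=0$ for $r>i$ and $g_i(a_i)\ne0$. Taking $a=a_0,a_1,\dots$ in turn gives $F_0=F_1=\dots=0$. So the matrix has full column rank at $t=0$, and therefore at some $t\ne0$. $\boxed{\text{qed}}$

### Proof of Theorem 8

The minors of the interpolation matrix are integer polynomials in the placement. A minor that is nonzero modulo $5$ is nonzero over $\mathbb R$. It therefore suffices to work over the field $\mathbb F$ of Lemma 7.

We may assume that $\varepsilon\le1$ and, since the patterns increase with $m$, that $m$ is the least admissible value. Then $m$ lies between two positive constant multiples of $N^{n_0/2}$. Unless stated otherwise, implied constants depend only on $n_0$ and $\mathcal L$. The variables $v_1,\dots,v_m$ are called *vertices* and are ordered by their indices. Put $s_j=m/5^j$.

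**States.** A *state of depth $j$* consists of

- a labelling $\lambda$ of the variables by elements of $\mathbb F_5^j$, with $\lambda(z_l)=0$ for all $l$,
- an element $c\in\mathbb F_5^j$,
- a lower set $\Omega=\{\alpha:\sum_iL_i\alpha_i\le N'\}$, where the $L_i$ are powers of $5$ and

$$\prod_iL_i=5^j,\qquad \max_iL_i\le25\min_iL_i,\qquad 0\le N-N'\le\sum_i(L_i-1).$$

The pattern of the state is $\mathcal E=\{\ell\in\mathcal E_m(\mathcal L):\ell(\lambda)=c\}$, and its *surplus* is $w(\mathcal E)-|\Omega|$. For $u\in\mathbb F_5^j$, the *cell* $V_u$ is the set of vertices with label $u$. The state is *solvable* if $\mathcal E$ determines $\Omega$. We must show that the unique state of depth zero is solvable.

A *split* is an application of Lemma 7 to a coordinate with least $L_i$. Suppose that $L\in\{5,25\}$ and that $h$ vanishes on the $z_l$. Identifying $\mathbb F_{25}$ additively with $\mathbb F_5^2$, the $L$ parts are again states, with labelling $(\lambda,h)$. If all of them are solvable, so is the original state.

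Suppose that $5^j\le m$. Then $L_i\le25m^{1/n_0}=O(\sqrt N)$. The boxes $\prod_i[L_i\alpha_i,L_i\alpha_i+L_i)$, $\alpha\in\Omega$, cover the real simplex of side $N'$ and lie in the simplex of side $N'+\sum_iL_i$. Hence

$$|\Omega|=\frac{N^{n_0}}{5^j\,n_0!}\big(1+O(N^{-1/2})\big).$$

For fixed $L$, the same estimate holds for $L|\Omega_a|$. Define the weight vector $\Phi$ and the target vector $\mathbf t$ of a split by

$$\Phi_a=w(\mathcal E_a),\qquad t_a=|\Omega_a|+\frac{w(\mathcal E)-|\Omega|}{L}\qquad(a\in\mathbb F_L).$$

Both have coordinate sum $w(\mathcal E)$. The volume estimate gives

$$\mathbf t=\frac{w(\mathcal E)}L\,\mathbf 1+O\big(ms_jN^{-1/2}\big), \tag{7}$$

with a constant that may depend on $L$. The surplus of part $a$ is the old surplus divided by $L$, plus $\Phi_a-t_a$.

Three lemmas treat the first split, the intermediate splits and the last split.

*Lemma 13 (First split):* For large $N$, the state of depth zero has a split with $L=25$ and $h(z_l)=0$ such that $\|\Phi-\mathbf t\|_\infty\le1$ and all new cells have size $m/25+O(1)$.

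*Proof:* Regard $h(v_1),\dots,h(v_m)$ as a word over $\mathbb F_{25}$, and let $k=\lfloor m/1200\rfloor$. For each of the $300$ pairs $\{x,y\}$ of distinct letters, form a block of $k$ letters $x$ and $k$ letters $y$. By adjacent transpositions, the number of pairs of positions in the block with $x$ before $y$ can be made any integer from $0$ to $k^2$. Start with $\lfloor k^2/2\rfloor$. Concatenate the blocks, append the mirror image of this word, and append fewer than $1200$ arbitrary letters to reach length $m$. Each letter now occurs $m/25+O(1)$ times.

Let $I_{xy}$ count the pairs $i<j$ with $h(v_i)=x$ and $h(v_j)=y$. The mirror symmetry gives $I_{xy}=m^2/1250+O(m)$ for all $x,y$. The skew sites contribute $\sum_{x,y}I_{xy}\mathbf e_{2x+y}$ to $\Phi$. The contributions of the sum sites and the lateral sites depend only on the letter frequencies, and equal $(m^2/50)\mathbf 1+O(m)$ and $O(m)$. Thus $\Phi-\mathbf t=o(m^2)$ by (7).

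Rearranging the block $\{x,y\}$ in the first half of the word changes only $I_{xy}$ and $I_{yx}$. It can transfer any integer amount up to $\lfloor k^2/2\rfloor$, in either direction, between the coordinates $2x+y$ and $x+2y$ of $\Phi$. The map $(x,y)\mapsto(2x+y,x+2y)$ has determinant $3\ne0$, so every pair of distinct coordinates has its own block. Round $\mathbf t$ to an integer vector with the same sum, changing each coordinate by at most one. For large $N$, transfers between coordinate $0$ and the other coordinates reach this vector. $\boxed{\text{qed}}$

**Sectors.** Consider a state of depth $j\ge2$, and let $C=\mathbb F_5c$. For $u\notin C$, the union of the cells with labels in $\{au+bc:a\ne0\}$ is called a *sector*. The sectors are disjoint and have at most $20$ cells each, so there are at least $(5^j-5)/20\ge5^j/25$ of them. The vertices with labels in $C$, together with the $z_l$, form the *centre*. Reducing the equation $\ell(\lambda)=c$ modulo $C$ shows that the variables of any site of the state lie in one sector or in the centre. All lateral sites of the state belong to the centre.

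In each sector choose a label $u$, and put $X=V_u$ and $Y=V_{c-u}$. These are distinct cells, with labels $u$ and $-u$ modulo $C$. Since $2$ and $\pm2\pm1$ are nonzero modulo $5$, the following holds.

(∗) *The sites of the state with both vertices in $X\cup Y$ are exactly the sums $v+v'$ with $v\in X$ and $v'\in Y$.*

The other sites containing a given $v\in X\cup Y$ form two groups: the sites $2v+v'$ with $v'$ after $v$, and the sites $2v'+v$ with $v'$ before $v$. In each group, $v'$ runs through consecutive members of one cell of the sector other than $X$ and $Y$.

*Lemma 14 (Intermediate splits):* There is $\eta_*>0$, depending only on $n_0$ and $\mathcal L$, with the following property. Consider a state of depth $j\ge2$ whose cells have sizes in $[s_j/2,2s_j]$, and suppose that

$$\eta_j:=\big(N^{-1/2}+s_j^{-1}\big)^{1/3}\le\eta_* .$$

Then there is a split with $L=5$ and $h(z_l)=0$ such that $\|\Phi-\mathbf t\|_\infty\le16\eta_js_j$, and the size of each new cell differs from one fifth of the size of its old cell by at most $4\eta_js_j$.

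*Proof:* Write $s=s_j$, $\eta=\eta_j$ and $b=\lceil\eta s\rceil$. Since $\eta s\ge\eta^{-2}$, a small $\eta_*$ ensures $10\le b\le2\eta s$.

First assign the values $0,1,2,3,4,0,1,\dots$ to the members of each cell in order. On any run of consecutive members, the frequencies of the five values differ by at most one. Group the sum sites by their earlier vertex, and do the same for the skew sites. In each group the later vertex runs through such a run, so the values of the sites are equidistributed up to one. The lateral sites have total weight $O(m)$. Hence

$$\Phi=\frac{w(\mathcal E)}5\,\mathbf 1+O(m). \tag{8}$$

Next, in every sector, change $h$ on $X$ so that the four nonzero values occur equally often and zero occurs $b_X$ times more, where $b\le b_X\le b+4$. Each vertex of $X$ lies in one group of sum sites, with partners in $Y$, and in two groups of skew sites. All partners still have their cyclic values. So changing the value of this vertex changes $\Phi$ by $O(1)$, and (8) remains true. By (7), the vector $D=\Phi-\mathbf t$ satisfies $\|D\|_1=O(\eta^3ms)$.

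A *move* changes the value of one vertex in one of the cells $Y$ from $a$ to $a'$. By (∗), the sum sites change $\Phi$ by exactly $b_X(\mathbf e_{a'}-\mathbf e_a)$. The two groups of skew sites change each coordinate by at most $2$ in total, because their partner cells are never modified.

The coordinates of $D$ sum to zero. If $\|D\|_\infty>8b$, there are therefore $a,a'$ with $D_a>2b$ and $D_{a'}<-2b$. A move from $a$ to $a'$, in any sector, then decreases $\|D\|_1$ by at least $2b-10\ge b$. After $O(\eta^2m)$ such moves we have $\|D\|_\infty\le8b\le16\eta s$.

Make the moves in the sectors in rotation. There are at least $m/(25s)$ sectors, so each receives at most $O(\eta^2s)+1\le b$ moves if $\eta_*$ is small. Each value initially occurs at least $s/10-1\ge b$ times in each $Y$, so the required move is always available. Finally, the size of each new cell differs from one fifth of the size of its old cell by at most $b+4\le4\eta s$. $\boxed{\text{qed}}$

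*Lemma 15 (Last split):* Fix $S\ge1$. For large $N$, every state of depth $j\ge2$ with $S\le s_j<5S$, cell sizes in $[s_j/2,2s_j]$ and positive surplus is solvable.

*Proof:* Constants may now depend on $S$. The sites of any one sector, or of the centre, have total weight at most a constant $B$. Up to renaming vertices, the sectors have only boundedly many possible patterns, which we call *shapes*. Fix a power $L$ of $5$ with $L>2B^2$.

An assignment of elements of $\mathbb F_L$ to the variables of a sector, or of the centre, is *separating* if its sites receive distinct values. The sites are distinct and nonzero modulo $5$, and a nonzero form vanishes on a fraction $1/L$ of all assignments. Since $\binom B2+B<L$, there is a separating assignment in which no site has value zero.

In a sector, fix $v\in X$ and $v'\in Y$. We claim that no difference of two distinct sites of the sector is a multiple of $v+v'$ modulo $5$. Suppose otherwise. If the two sites involve the same pair of vertices, this pair is $\{v,v'\}$, which contradicts (∗). If they involve different pairs, then one contains $v$ but not $v'$, and the other contains $v'$ but not $v$. The coefficients of $v$ and $v'$ in these sites must then sum to zero. This is impossible, because they lie in $\{1,2\}$.

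Every difference of two distinct sites is therefore nonconstant on the hyperplane $h(v)+h(v')=0$. Given $a,a'\in\mathbb F_L$ and $h^{00}$ on this hyperplane, form $h^{10}$, $h^{01}$ and $h^{11}$ by adding $a$ at $v$, adding $a'$ at $v'$, and doing both. Since $4\binom B2<L$, we can choose $h^{00}$ so that all four assignments are separating. Let $\phi(h)$ be the contribution of the sector to $\Phi$. Only the site $v+v'$ contains both vertices, so

$$\phi(h^{00})+\phi(h^{11})-\phi(h^{10})-\phi(h^{01})=\mathbf e_0+\mathbf e_{a+a'}-\mathbf e_a-\mathbf e_{a'}. \tag{9}$$

The vectors on the right generate the lattice

$$\Lambda=\Big\{\mathbf y\in\mathbb Z^{\mathbb F_L}:\ \sum_ay_a=0,\ \ \sum_ay_a\,a=0\text{ in }\mathbb F_L\Big\}.$$

Indeed, they lie in $\Lambda$, and modulo them the map $a\mapsto\mathbf e_a-\mathbf e_0$ is additive.

Consider a shape with $k$ sites, so that $0<k<L$. All its sites are simple. It has separating assignments with one site at zero, such as $h^{00}$, and separating assignments with none. Distribute probability $k/L$ uniformly over the first kind and probability $1-k/L$ uniformly over the second. This distribution is invariant under multiplication by nonzero elements of $\mathbb F_L$, so the mean of $\phi$ is $(k/L)\mathbf 1$. Every separating assignment has probability bounded below by a positive constant.

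Give the sectors of each shape their separating assignments in these proportions, rounded to integers. Give the centre any separating assignment. Then

$$\Phi=\frac{w(\mathcal E)}L\,\mathbf 1+O(1).$$

There are at least $m/(125S)$ sectors. For the most frequent shape, each separating assignment is therefore used at least $\kappa m$ times, with a constant $\kappa>0$.

Now start from the vector $(|\Omega_a|)_a$. Distribute all but one unit of the surplus over its coordinates as evenly as possible. Put the last unit in the coordinate for which the resulting vector $\mathbf t'$ satisfies $\mathbf t'-\Phi\in\Lambda$. By (7), $\mathbf t'-\Phi=o(m)$. It is therefore a sum of $o(m)$ vectors of the form (9) and their negatives. Each summand is realized by taking two sectors of the most frequent shape and replacing the assignments $h^{10},h^{01}$ by $h^{00},h^{11}$, or conversely. For large $N$ enough such sectors are available. We obtain a split that is separating on every sector and on the centre, with

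$$w(\mathcal E_a)=t'_a\ge|\Omega_a|\qquad\text{for all }a.$$

Each $\mathcal E_a$ contains at most one site from each sector and at most one from the centre. Its sites thus involve disjoint sets of variables and can be placed at arbitrary points. At most one of them is double. For large $N$, the set $\Omega_a$ contains $\Delta_1$, so a double site imposes $n_0+1$ independent conditions. Each simple site can then be placed so as to lower the dimension of the remaining space of polynomials by one, until that space is zero. Thus $\mathcal E_a$ determines $\Omega_a$, and Lemma 7 shows that the state is solvable. $\boxed{\text{qed}}$

**Completion of the proof.** For a constant $S\ge1$, let $J$ be the depth with $S\le s_J<5S$. Then $J=O(\log N)$, and

$$\sum_{2\le j<J}\eta_j\le JN^{-1/6}+\sum_{2\le j<J}s_j^{-1/3}\le o(1)+2S^{-1/3}.$$

Choose $S$ so large that, for large $N$, this sum is at most $\min\{\eta_*,\varepsilon/400\}$.

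Apply Lemma 13 to the state of depth zero, whose surplus is at least $\varepsilon m$. Then apply Lemma 14 to every resulting state until depth $J$ is reached. By induction, each state of depth $j$ satisfies

$$\big||V_u|-s_j\big|\le\theta_js_j\ \ \text{for all }u,\qquad \text{surplus}\ge(\varepsilon-\theta_j)s_j,$$

where $\theta_2=O(1/m)$ and $\theta_{j+1}=\theta_j+80\eta_j$. For large $N$ all $\theta_j$ are at most $\varepsilon/2\le1/2$. So the hypotheses of Lemma 14 hold at each step, and those of Lemma 15 hold at depth $J$. All states of depth $J$ are therefore solvable. By Lemma 7, so is the state of depth zero. $\boxed{\text{qed}}$

### Proof of Theorem 9

Fix $0<\varepsilon\le1$, and suppose that $n+n_0+3\ge2\sqrt M+\varepsilon$. The distribution (2) has the form $(m+n_0+e,\ m+1)$ with $e\in\{0,1\}$. Since $n+n_0+3=2m+2n_0+4+e$,

$$w(\mathcal E_m(\mathcal L'_e))=m(m+2n_0+4+e)=\frac{(n+n_0+3)^2-(2n_0+4+e)^2}{4}\ge M+\frac\varepsilon2m$$

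for large $N$. By Theorem 8 and part 2 of Proposition 6, this size is locally sufficient and has the stated property of the differential.

By (1), $n_{\rm nec}+n_0+3\ge\lceil2\sqrt M\rceil$. For large $N$ we may therefore take $n=n_{\rm nec}+1$. We may take $n=n_{\rm nec}$ if in addition $\lceil2\sqrt M\rceil-2\sqrt M\ge\varepsilon$.

The sequence $2\sqrt M$ is uniformly distributed modulo one. For even $n_0$, it differs by $o(1)$ from a polynomial in $N$ with the irrational leading coefficient $2/\sqrt{n_0!}$, so Weyl's theorem applies. For odd $n_0$, its derivative of order $(n_0+1)/2$ with respect to $N$ is eventually monotone and asymptotic to a positive multiple of $N^{-1/2}$. The theorem of Fejér and van der Corput then applies. It states that $\psi(N)$ is uniformly distributed if some derivative $\psi^{(k)}$, $k\ge1$, tends monotonically to zero while $x|\psi^{(k)}(x)|\to\infty$. Both theorems are in [16, Ch. 1, §3].

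The orders with $n_{\rm loc}>n_{\rm nec}$ thus have upper density at most $\varepsilon$, for every $\varepsilon>0$. The lower bound is Proposition 3. $\boxed{\text{qed}}$

### Proof of Theorem 10

Write the distribution (2) as $(m+n_0+e,\ m+2)$ with $e\in\{1,2\}$. Then $n=2m+n_0+2+e$ and $n\ge2\sqrt M+1$. For large $N$ it follows that

$$w(\mathcal E_m(\mathcal L_e))=m(m+n_0+2+e)=\frac{n^2-(n_0+2+e)^2}{4}\ge M+\frac m2 .$$

Theorem 8 and part 1 of Proposition 6, with $Q=\mathcal T_N\{f\}$, give the required network. Finally, $n\le n_{\rm nec}+n_0+4$ by (1), and the lower bound is Proposition 3. $\boxed{\text{qed}}$
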